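# A sharp sparsity threshold for factor adjusted screening of non-Euclidean responses under logistic factor models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sure screening theorems typically assume that every active feature carries a marginal signal. We determine when the latent factors behind multicollinearity supply that signal. Given $K$ bounded, continuously distributed, pervasive factors of strength $\theta\le 1$, our $p$ predictors are independent logistic-binomial variables with $q$ levels. The response lies in a separable metric space and depends on $s$ predictors through an arbitrary link. When $K\log(e/\theta)\le(\log p)^{1-\epsilon_0}$, there is a sharp transition at

$$s^*=K\log_q\frac{\log p}{K\log(e/\theta)}.$$

For $s\le(1-\epsilon)s^*$, one pass of factor adjusted marginal screening recovers the active set exactly, from $p^{o(1)}$ observations and in $p^{1+o(1)}$ operations. This holds for every link with effects of size $p^{-o(1)}$, pure interactions included, under a condition on the active loadings that centered random loadings with bounded densities meet with high probability. For $(1+\epsilon)s^*\le s\le p^{1/4}$, every statistical query procedure of polynomial accuracy needs $p^{\Omega(s)}$ queries for some links, even if it observes the factors.

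## 1 Introduction

Imaging genetics relates hundreds of thousands of genotypes to outcomes such as the distribution of voxel intensities in a brain region. The scientist wants to know which variants affect the outcome. They may act jointly, and little is known about the form of their action. Examining all subsets is infeasible, so variants are screened one at a time.

Sure independence screening (Fan and Lv, 2008) has model-free versions (Li et al., 2012; Pan et al., 2019) and versions that adjust for latent factors (Wang, 2012; Fan et al., 2020; Fan et al., 2024). Xu et al. (2026) brought factor adjustment to metric-space responses. They rank a feature by the gain in Fréchet $R^2$ from adding it to the factors, call it active when the population gain is positive, and assume a lower bound on that gain. Whether the features that actually drive the response have a positive gain is left open. With independent predictors they need not, and finding them includes the problem of learning sparse noisy parities.

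A small example suggests that the factors can help. Let $f$ be symmetric about zero. Given $f$, let $X_1,X_2$ be independent Bernoulli variables with logits $b_1f$ and $b_2f$, and put $Y=(2X_1-1)(2X_2-1)$. Then $Y$ is independent of $X_1$, and the linear regression of $Y$ on $(f,X_1)$ is constant. Yet the effect of $X_1$ given $f$ is $2\tanh(b_2f/2)$. A utility that lets this effect vary with $f$ detects the interaction.

Geneticists use this idea in ancestry-based interaction tests (Park et al., 2018). In learning theory, generic biases are known to expose relevant variables (Mossel et al., 2004). Quantitative versions cover a link fixed before the design is randomly perturbed (Kalai and Teng, 2008; Cornacchia et al., 2025; Chandrasekaran and Klivans, 2025). Closest to our setting, Arpe and Mossel (2008) treat noiseless Boolean responses sampled from several observed populations. We ask how many active features can be found for *all* links at once, with noisy responses and unobserved factors.

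We answer this in three steps, for the logistic factor model of genotypes. First, we prove the marginal signal condition rather than assume it. With $t=s/K$, the worst-case fraction of a feature's effect that remains visible is $\exp\{-Kq^{(1+o(1))t}\log(e/\theta)\}$ as $t\to\infty$, up to a factor $\log^2(eK)$ in the exponent. Second, we give a feasible procedure that needs neither the factors nor the loadings. Third, we show that where this procedure stops being efficient, so does every statistical query procedure. The threshold $s^*$ has an exact leading constant. For fixed $\theta$ and $K=\lfloor(\log p)^a\rfloor$ with $0\le a<1$, it is asymptotic to $(1-a)K\log_q\log p$.

Section 2 sets out the model and the analytic bound on which everything rests. Section 3 gives the procedure and the main theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

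## 2 Review of the logistic factor model and a bound for exponential sums

Fix $q\ge2$, and let $\mathcal A=\{0,\dots,q-1\}$ and $\sigma(x)=1/(1+e^{-x})$. Given $f\in\mathbb R^K$, the predictors are independent, with

$$X_j\mid f\sim \mathrm{Bin}\big(q-1,\sigma(\psi_j(f))\big),\qquad \psi_j(f)=a_j+\theta\, b_j^\top f/K,\qquad 0<\theta\le1. \tag{2.1}$$

For $q=3$ this is the genotype model of Hao et al. (2016). The matrix $\mathbf B$ has rows $b_j^\top$, and $\mathbf B_S$ keeps the rows in $S$. Both $K$ and $\theta$ may vary with $p$.

The response $Y$ lies in a separable metric space $(\Omega,d)$. Fix a measurable map $\phi$ from $\Omega$ into the unit ball of a separable Hilbert space, with kernel $\kappa(y,y')=\langle\phi(y),\phi(y')\rangle$. We assume the following for a constant $\Upsilon\ge2$.

- **(A1)** $f$ takes values in $[-1,1]^K$ and has density at least $\Upsilon^{-K}$ there.
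- **(A2)** $\max_j|a_j|\le\Upsilon$, $\|\mathbf B\|_{\max}\le\Upsilon$ and $\lambda_{\min}(\mathbf B^\top\mathbf B/p)\ge1/\Upsilon$.
- **(A3)** $\mathbb E\{\phi(Y)\mid X,f\}=g(X_{\mathcal M})+\gamma(f)$, where the *link* $g$ depends on each coordinate in the active set $\mathcal M$.

The functions $g$ and $\gamma$ are otherwise arbitrary. After moving a constant between them, we may assume $\|g\|\le1$. The *effect* of $k\in\mathcal M$ is

$$\lambda_k=\max\{\|g(x)-g(x')\|:\ x,x'\in\mathcal A^{\mathcal M}\text{ differ only in coordinate }k\}.$$

Throughout, $c$ and $C$ are positive constants that depend only on $(q,\Upsilon)$ and may change between occurrences.

**Remark 1.** If $Y$ is independent of $(X,f)$ given a subset of the predictors, then (A3) holds with $\gamma=0$. If also $\mathbb E\phi(Y)$ determines the law of $Y$, then $\mathcal M$ is the set of features on which the conditional law depends. Such a $\phi$ always exists. Take $\phi(y)=(2^{-m/2}1\{y\in A_m\})_{m\ge1}$, where $(A_m)$ is a countable $\pi$-system generating the Borel sets.

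For $x\in\mathcal A^S$ put $\xi_x=\mathbf B_S^\top x$. Given an integer $s\ge K$, set

$$t=s/K,\qquad r=\lceil\sqrt t\,\rceil,\qquad \delta_m=C_0^{-1}\sqrt K\,q^{-t(1+2/m)},$$

where $C_0\ge1$ is fixed by Proposition 2.1. Call a set $S$ with $|S|\le s$ **$s$-regular** if $\|\mathbf B_S\|_{\rm op}\le C_0\sqrt s$ and the following holds. For $m\in\{1,r\}$ and every $x_0\in\mathcal A^S$, some linear subspace $V$ of dimension less than $m$ satisfies

$$\|\xi_x-\xi_{x_0}\|\ge\delta_m\operatorname{dist}(x-x_0,V)\qquad\text{for all }x\in\mathcal A^S. \tag{2.2}$$

Regularity does not involve the response. It quantifies the requirement that the sums $\xi_x$ be distinct: a fixed $\mathbf B_S$ with distinct sums is $s$-regular for all large $s$.

**Proposition 2.1.** *There is $C_0$, depending only on $\Upsilon$, with the following property. Let $s\ge\max(K,|S|)$. If the entries of $\mathbf B_S$ are independent, centered, bounded by $\Upsilon$, and have densities bounded by $\Upsilon$, then $S$ is $s$-regular with probability at least $1-4\cdot2^{-s}$.*

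The next theorem limits the cancellation among the exponentials indexed by $\mathcal A^S$.

**Theorem 2.1.** *There is $C_1=C_1(q,\Upsilon)>0$ such that, under (A2), for every $s$-regular $S$ and all real coefficients $w_x$,*

$$\int_{[-1,1]^K}\Big(\sum_{x\in\mathcal A^S}w_xe^{\theta\xi_x^\top f/K}\Big)^2df\ \ge\ e^{-\Gamma}\max_xw_x^2,\qquad \Gamma:=Kq^{\,t+C_1\sqrt t}\log^2(eK)\log(e/\theta).$$

Bounding such sums by means of localized interpolating polynomials is a method from super-resolution (Li and Liao, 2017; Kunis and Nagel, 2019). The difficulty here is that there are exponentially many nodes, strongly dependent and in growing dimension. Their minimum separation is too small to give the base $q$ directly, and losing a power of $K$ would change $s^*$. Condition (2.2) overcomes both problems.

## 3 Methodologies

### 3.1 The screening procedure

Let $e(X_k)\in\mathbb R^q$ be the indicator vector of the value of $X_k$. Put $\pi_k(f)=\mathbb E\{e(X_k)\mid f\}$, and let $u_k=e(X_k)-\pi_k(f)$ be the idiosyncratic component. Our utility is

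$$\Delta_k=\mathbb E\|\Sigma_k(f)\|^2,\qquad \Sigma_k(f)=\mathbb E\{u_k\otimes\phi(Y)\mid f\}.$$

With $m_k(a,f)=\mathbb E\{\phi(Y)\mid X_k=a,f\}$ and $m_0(f)=\mathbb E\{\phi(Y)\mid f\}$,

$$\|\Sigma_k(f)\|^2=\sum_{a\in\mathcal A}\pi_{ka}(f)^2\,\|m_k(a,f)-m_0(f)\|^2. \tag{3.1}$$

Since $\pi_{ka}\ge c$, the utility is comparable to the drop in conditional variance of $\phi(Y)$ when $X_k$ is added to $f$. It is thus a nonparametric counterpart of the increment of Xu et al. (2026).

Algorithm 1 estimates $\Delta_k$ from i.i.d. observations $(X_i,Y_i)$, $i\le n$, treating $K$ and $\Upsilon$ as known. Step 1 uses the estimator of Davenport et al. (2014). The residual products in Step 3 are in the spirit of Shah and Peters (2020).

> **Algorithm 1.**
>
> **Step 1: Factor recovery.** Draw a uniform random set $J$ of $n$ features. Let $\widehat\Theta\in\mathbb R^{n\times J}$ maximize, to within $1$,
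> $$\sum_{i\le n,\,j\in J}\{X_{ij}\Theta_{ij}-(q-1)\log(1+e^{\Theta_{ij}})\}$$
> subject to $\|\Theta\|_{\max}\le2\Upsilon$ and the nuclear norm bound $\|\Theta\|_*\le2\Upsilon n\sqrt{K+1}$. Let $\widehat V$ hold its top $K+1$ right singular vectors. Put $\widehat f_i=\widehat V^\top\widehat\Theta_i$, where $\widehat\Theta_i$ is row $i$.
>
> **Step 2: Factor adjustment.** Let $\mathbf P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $(h(\widehat f_i))_{i\le n}$, where $h$ ranges over polynomials of degree less than $\lfloor n^{1/(2K+2)}\rfloor$. Put $\widehat u_{ik}=e(X_{ik})-\sum_l\mathbf P_{il}\,e(X_{lk})$.
>
> **Step 3: Utility estimation.** Set $\widehat\Delta_k=0$ for $k\in J$. Otherwise set
> $$\widehat\Delta_k=n^{-1}\sum_{i,l}\mathbf P_{il}\,\widehat u_{ik}^\top\widehat u_{lk}\,\kappa(Y_i,Y_l).$$
>
> **Step 4: Screening.** Return $\widehat{\mathcal M}=\{k:\widehat\Delta_k\ge(n^{-1}\log p)^{1/4}\}$.

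Step 1 is a convex program, and $\operatorname{rank}\mathbf P\le\sqrt n$. The total cost is $n^{O(1)}+O(n^2p)$ real arithmetic operations and kernel evaluations.

### 3.2 Theoretical results

The first result replaces the usual minimum signal assumption.

**Theorem 3.1.** *Under (A1)–(A3), $\Delta_k=0$ for $k\notin\mathcal M$. If $\mathcal M$ is $s$-regular, then $\Delta_k\ge\lambda_k^2e^{-C\Gamma}$ for every $k\in\mathcal M$.*

**Theorem 3.2.** *Assume (A1)–(A3), $s\ge\max(K,|\mathcal M|)$ and $(es)^{CK}\le n\le\sqrt p$. With probability at least $1-Cs^2n^{-1/2}$,*

$$\max_{k\le p}\big|\widehat\Delta_k^{1/2}-\Delta_k^{1/2}\big|\le C\Big(s^2n^{-1/4}+\sqrt{n^{-1}\log p}\Big). \tag{3.2}$$

*Suppose further that $\mathcal M$ is $s$-regular, that $\min_{k\in\mathcal M}\lambda_k\ge\lambda$ for some $\lambda\in(0,1]$, and that $n\ge\lambda^{-8}e^{C\Gamma}\log p$. Then $\widehat{\mathcal M}=\mathcal M$ on the same event.*

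Exact recovery implies both sure screening and sure ranking. For fixed $K$, $\theta$, $\lambda$ and $\mathbf B_{\mathcal M}$ with distinct sums, $O(\log p)$ observations suffice for every link, even with a single factor.

The next result shows that the exponent $\Gamma$ is essentially correct. In it, $Y\in\{-1,1\}$, $\phi(y)=y$ and $\gamma=0$.

**Theorem 3.3.** *Assume (A1) and (A2), and fix $\epsilon\in(0,1)$. There are $\beta,t_0>0$, depending only on $(\epsilon,q,\Upsilon)$, with the following property. Every $S$ with $|S|=s\ge t_0K$ carries a link $g_S:\mathcal A^S\to[-1,1]$ with all effects equal to $1$, such that*

$$\big|\mathbb E\{g_S(X_S)\mid f,X_T\}\big|\le\eta:=\exp\{-Kq^{(1-\epsilon)s/K}\log(e/\theta)\}$$

*whenever $|T\cap S|\le\beta s$. In particular, $\max_k\Delta_k\le4\eta^2$.*

To compare with other methods we use statistical queries (Kearns, 1998). Such a procedure adaptively chooses functions $\chi(f,X,Y)\in[-1,1]$. It receives each expectation with an adversarial error of at most $\tau$, the *tolerance*. Averages over $n$ observations correspond to $\tau\approx n^{-1/2}$. We let the procedure know the law of $(f,X)$ and the whole family $(g_S)$.

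- **(B1)** For a fixed $\epsilon_0>0$, $\ \Lambda:=\log p/\{K\log(e/\theta)\}\ge(\log p)^{\epsilon_0}$.

**Theorem 3.4 (sharp threshold).** *Assume (A1)–(A3) and (B1). Put $s^*=K\log_q\Lambda$, fix $\epsilon\in(0,1)$, and let $p\to\infty$.*

*(a) Let $s=\lfloor(1-\epsilon)s^*\rfloor$ and $1\ge\lambda=p^{-o(1)}$. For some $n=p^{o(1)}$, Algorithm 1 uses $p^{1+o(1)}$ operations and satisfies $\mathbb P(\widehat{\mathcal M}=\mathcal M)\to1$. The convergence is uniform over $s$-regular $\mathcal M$, over response spaces, and over links whose effects are at least $\lambda$.*

*(b) Let $(1+\epsilon)s^*\le s\le p^{1/4}$. There are $c_1=c_1(\epsilon,q,\Upsilon)>0$ and binary-response links $(g_S)_{|S|=s}$, with all effects equal to $1$, for which the following holds. Let $\mathcal M$ be a uniform random set of size $s$, with link $g_{\mathcal M}$. Suppose a procedure makes at most $p^{c_1s}$ queries of tolerance $\tau\ge p^{-c_1s/K}$ and lists at most $d_p$ features. Then, for some valid answers, its list meets $\mathcal M$ with probability at most $sd_p/p+o(1)$.*

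Since $s/K\to\infty$, part (b) covers every polynomially small tolerance. It is an average over $\mathcal M$, so it survives the removal of a vanishing fraction of irregular sets. By Proposition 2.1, the two parts therefore match for random loadings.

**Remark 2.** The obstacle in (b) is computational. If $S\ne S'$, then $g_S$ changes by $1$ along a coordinate that $g_{S'}$ ignores, so $\mathbb E(g_S-g_{S'})^2\ge e^{-Cs}$. By Hoeffding's inequality, exhaustive least squares identifies $S$ from $e^{Cs}\log p$ observations. This is $p^{o(1)}$ whenever $s=O(s^*)$.

There is also evidence beyond statistical queries. An *$m$-sparse noisy parity* sample is a pair $(z,y)$, with $z$ uniform on $\{-1,1\}^{p'}$, $y\in\{-1,1\}$ and $\mathbb E(y\mid z)=\frac12\prod_{l\in L}z_l$. The set $L$ has size $m$ and is unknown.

**Proposition 3.1.** *Assume (A1), (A2) and (B1), and let $s_0=\lceil2s^*\rceil$ and $p'=\lfloor p/s_0\rfloor$. Given the parameters of (2.1) and a sampler for $f$, any $n\le p^{O(1)}$ such samples can be transformed, in $np^{1+o(1)}$ operations, into data within total variation $o(1)$ of a sample from our model. The active set is uniformly distributed, has size $ms_0$, and determines $L$. All effects equal $1/2$.*

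Thus polynomial-time recovery at sparsity $ms_0$, for any $m\to\infty$, would learn noisy parities of unbounded order in polynomial time. This is widely conjectured to be impossible.

## 4 Concluding remarks

Under (2.1) with regular loadings, each latent factor makes about $\log_q\Lambda$ more active features recoverable, whatever the link. Up to that limit marginal screening solves the full selection problem. Beyond it, statistical query procedures need a fixed power of the cost of exhaustive search.

The results concern discrete predictors that are independent given the factors. They do not cover the additive model for continuous predictors used by Xu et al. (2026), or local linkage disequilibrium. The exact constant in the lower bound is proved for statistical queries only. The sample sizes are worst-case bounds, and we make no claim about finite-sample performance.

## SUPPLEMENTARY MATERIAL

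We use four published results.

- **(F1)** An $n_1\times n_2$ matrix with independent centered entries bounded by $b$ has operator norm at most $Cb(\sqrt{n_1}+\sqrt{n_2}+x)$ with probability at least $1-2e^{-x^2}$, where $C$ is absolute (Vershynin, 2018, Theorem 4.4.5).
- **(F2)** If a random vector has independent coordinates with densities at most $\Upsilon$, its orthogonal projection onto an $m$-dimensional subspace has density at most $(C\Upsilon)^m$, where $C$ is absolute (Rudelson and Vershynin, 2015, Theorem 1.1).
- **(F3)** Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th one. If $\sum_i(Z-Z_i)^2\le v$, then $\mathbb P(Z>\mathbb EZ+x)\le e^{-x^2/(2v)}$ (Boucheron et al., 2013, Theorem 6.7).
- **(F4)** A function analytic and bounded by $1$ in the Bernstein ellipse of parameter $\rho>1$ is within $2\rho^{-m}/(\rho-1)$ of a polynomial of degree $m$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2).

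### S.1 Proof of Proposition 2.1

By (F1), for large $C_0$ the operator norm bound fails with probability at most $2e^{-s}$.

Suppose no subspace satisfies (2.2) for some $m$ and $x_0$. Starting from $V=\{0\}$ and repeatedly adjoining a violating vector, we obtain $v_i=x_i-x_0$, $i\le m$, with

$$\|\mathbf B_S^\top v_i\|<\delta_md_i,\qquad d_i=\operatorname{dist}\big(v_i,\operatorname{span}(v_1,\dots,v_{i-1})\big)>0.$$

Fix a tuple $(x_0,\dots,x_m)$ with all $d_i>0$. The Gram determinant of the $v_i$ is $\prod_i d_i^2$, and the $K$ columns of $\mathbf B_S$ are independent. By (F2), the density of $(\mathbf B_S^\top v_i)_{i\le m}$ is at most $(C\Upsilon)^{mK}\prod_id_i^{-K}$.

A ball of radius $\rho$ in $\mathbb R^K$ has volume at most $(C\rho/\sqrt K)^K$. For large $C_0$, the displayed event therefore has probability at most

$$(C\Upsilon\delta_m/\sqrt K)^{mK}\le q^{-s(m+2)}.$$

There are at most $q^{s(m+1)}$ tuples and two values of $m$. The total failure probability is at most $2e^{-s}+2q^{-s}\le4\cdot2^{-s}$. ∎

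### S.2 Proof of Theorem 2.1

Write $\vartheta=\theta/K$ and $F(f)=\sum_xw_xe^{\vartheta\xi_x^\top f}$. Put $H=qC_0s$, so that $\|\xi_x-\xi_{x'}\|\le H$ for all $x,x'$. Fix $x_0$, take $V$ from (2.2) with $m=r$, and let $\varrho(x)=\operatorname{dist}(x-x_0,V)\le q\sqrt s$.

**Step 1: Two counts.** We claim that

$$\mathcal N:=\{x:\varrho(x)<1/(2r)\}\ \text{ has }\ |\mathcal N|\le q^r,\qquad \#\{x:\varrho(x)^2\le j\}\le(qs)^{19rj}\quad(j=1,2,\dots). \tag{S.1}$$

In a basis matrix of $V$, choose a set $I$ of $\dim V$ rows with largest absolute determinant. Cramer's rule gives $\|v\|_\infty\le\|v_I\|_1$ for $v\in V$. Suppose $x,x'\in\mathcal N$ agree on $I$. Write $x-x'=v+v'$ with $v\in V$ and $\|v'\|<1/r$. Then $v_I=-v'_I$, so $\|x-x'\|_\infty\le(|I|+1)\|v'\|<1$ and $x=x'$. This proves the first count.

The ball of radius $q\sqrt s$ in $V$ has a $1$-net of size at most $(3q\sqrt s)^r\le(qs)^{3r}$. If $\varrho(x)^2\le j$, then $x-x_0$ is within $2\sqrt j$ of a net point. Two integer vectors attached to the same net point differ in at most $16j$ coordinates. Each net point thus accounts for at most $(qs)^{16j}$ vectors, which proves the second count.

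**Step 2: A polynomial that isolates $x_0$.** Let $\ell$ be the least odd integer that is at least $4H/(\delta_r\sqrt s)$. Since $\delta_r\le\sqrt s$, we have $\ell\ge4H/s\ge8$. Define

$$A=8H/\delta_1,\qquad W=\big\lceil4r^2\{19r\log(qs)+q^r\log A+2\}\big\rceil,\qquad N=20q^2sW,\qquad D=N\ell+q^r.$$

These numbers do not depend on $x_0$, and $D\ge H\ge s$. Moreover $\ell\le C\sqrt t\,q^{t+2\sqrt t}$, $A\le Csq^{3t}$ and $\log(es)\le t\log(eK)$. Hence

$$D\le Kq^{t+C\sqrt t}\log(eK). \tag{S.2}$$

Let $Q$ be the even polynomial of degree $\ell-1$ given by

$$Q(\sin\omega)=\frac{\sin\ell\omega}{\ell\sin\omega}=\frac1\ell\sum_{|j|\le(\ell-1)/2}\cos2j\omega .$$

Then $Q(0)=1$. Also $Q(\rho)=\pm T_\ell(\rho)/(\ell\rho)$ for the Chebyshev polynomial $T_\ell$, so the absolute values of its coefficients sum to at most $3^\ell$. We have

$$|Q(\rho)|\le\exp\{-\min(1,\ell^2\rho^2)/20\},\qquad0\le\rho\le1. \tag{S.3}$$

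Indeed, $|Q(\rho)|\le1/2$ if $\ell\rho\ge2$. Otherwise $\omega=\arcsin\rho$ lies in $[\rho,\pi/\ell]$. Using $\cos x\le1-2x^2/\pi^2$ on $[-\pi,\pi]$, we get

$$0\le Q(\rho)\le1-\frac{2(\ell^2-1)\omega^2}{3\pi^2}\le1-\frac{\ell^2\rho^2}{20}.$$

Let $z_x=\exp\{\vartheta(\xi_x-\xi_{x_0})/D\}\in\mathbb R^K$, taken coordinatewise. Put $y(z)=D(z-\mathbf 1)/(2H\vartheta)$ and $y_x=y(z_x)$. Since $|v|/2\le|e^v-1|\le2|v|$ for $|v|\le1$,

$$\|\xi_x-\xi_{x_0}\|/(4H)\le\|y_x\|\le1 .$$

By (2.2), $\|y_x\|\ge2/A$ for $x\ne x_0$, and $\ell^2\|y_x\|^2\ge\varrho(x)^2/s$ for all $x$. Define

$$R(z)=Q(\|y(z)\|)^N\prod_{x\in\mathcal N\setminus\{x_0\}}\Big(1-\frac{\langle y(z),y_x\rangle}{\|y_x\|^2}\Big)=\sum_\alpha R_\alpha z^\alpha .$$

This is a polynomial of degree at most $D$. It equals $1$ at $z_{x_0}$ and vanishes at $z_x$ for the other $x\in\mathcal N$.

At any $z_x$, each linear factor is at most $A$ in absolute value. By (S.3) and $\varrho(x)^2\le q^2s$, we have $|Q(\|y_x\|)|^N\le e^{-W\varrho(x)^2}$. If $x\notin\mathcal N$ and $j-1<\varrho(x)^2\le j$, then $\varrho(x)^2\ge j/(4r^2)$. So (S.1) and the choice of $W$ give

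$$\sum_{x\ne x_0}|R(z_x)|\le A^{q^r}\sum_{j\ge1}\big\{(qs)^{19r}e^{-W/(4r^2)}\big\}^j\le\sum_{j\ge1}e^{-2j}<\tfrac12. \tag{S.4}$$

The sum of absolute coefficients is a submultiplicative norm on polynomials in $z$. Put $G=\sqrt KD/\vartheta$. This norm is at most $G^2$ for $\|y(z)\|^2$, at most $(3G)^\ell$ for $Q(\|y(z)\|)$, and at most $AG$ for each linear factor. Since $q^r\log A\le D$, we obtain $\sum_\alpha|R_\alpha|\le(3eG)^D$.

**Step 3: Shifting the factor.** Given $f\in[-1,0]^K$, choose $x_0$ to maximize $|w_x|e^{\vartheta\xi_x^\top f}$. Expanding $R$ gives

$$\sum_xw_xe^{\vartheta\xi_x^\top f}R(z_x)=\sum_\alpha R_\alpha e^{-\vartheta\xi_{x_0}^\top\alpha/D}F(f+\alpha/D).$$

For all $f'\in[-1,1]^K$ we have $|\vartheta\xi_x^\top f'|\le Cs$. Together with (S.4), this yields

$$\max_xw_x^2\le e^{Cs}(3eG)^{2D}\sum_{\alpha\in\{0,\dots,D\}^K}F(f+\alpha/D)^2 .$$

This inequality does not involve $x_0$, and every $f+\alpha/D$ lies in $[-1,1]^K$. Integrating over $[-1,0]^K$ and using $K\le s\le D$, we get

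$$\int_{[-1,1]^K} F^2\ge e^{-CD\log(D/\vartheta)}\max_xw_x^2.$$

By (S.2), $\log(D/\vartheta)\le Ct\log(eK)\log(e/\theta)$. Hence $CD\log(D/\vartheta)\le\Gamma$ for large $C_1$. ∎

### S.3 Proof of Theorem 3.1

If $k\notin\mathcal M$, then given $f$, the vector $u_k$ is centered and independent of $X_{\mathcal M}$. Thus $\Sigma_k=0$ by (A3).

Let $k\in\mathcal M$, and write $g(a,x)$ with $a$ in coordinate $k$. Choose $a,a'$ and a unit vector $h$ such that $v_x=\langle h,g(a,x)-g(a',x)\rangle$ has $\max_x|v_x|=\lambda_k$. Conditional independence gives

$$\langle h,m_k(a,f)-m_k(a',f)\rangle=\sum_xv_x\prod_{j\in\mathcal M\setminus\{k\}}\binom{q-1}{x_j}\frac{e^{x_j\psi_j(f)}}{(1+e^{\psi_j(f)})^{q-1}} .$$

The common denominator is at most $e^{Cs}$. The numerator is a sum $F$ as in Theorem 2.1, with coefficients supported on $\{x_k=0\}$ and $\max_x|w_x|\ge e^{-Cs}\lambda_k$. By (3.1) and (A1),

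$$\Delta_k\ge e^{-Cs}\int_{[-1,1]^K} F^2\ge\lambda_k^2e^{-Cs-\Gamma}.$$

The claim follows because $\Gamma\ge s$. ∎

### S.4 Proof of Theorem 3.2

For a Hilbert-valued array $v=(v_i)_{i\le n}$, write $\|v\|_n^2=n^{-1}\sum_i\|v_i\|^2$. We identify a function of $f$ with its array of values at $f_1,\dots,f_n$. Then $\widehat\Delta_k^{1/2}=\|\mathbf P(\widehat u_{ik}\otimes\phi(Y_i))_i\|_n$.

**Step 1: The logits.** We have $\mathbb P(J\cap\mathcal M\ne\emptyset)\le sn/p$ and

$$\mathbb E\|\mathbf B_J^\top\mathbf B_J/n-\mathbf B^\top\mathbf B/p\|_F^2\le CK^2/n.$$

Let $\Theta=(\psi_j(f_i))_{i\le n,j\in J}$ and $\mathbf E=(X_{ij}-(q-1)\sigma(\Theta_{ij}))$. By these bounds and (F1), with probability at least $1-Cs^2/n$,

$$J\cap\mathcal M=\emptyset,\qquad\lambda_{\min}(\mathbf B_J^\top\mathbf B_J)\ge cn,\qquad\|\mathbf E\|_{\rm op}\le C\sqrt n .$$

Condition on $J$ and $(f_i,X_{iJ})_{i\le n}$ in this event. This fixes $\mathbf P$.

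The matrix $\Theta$ has rank at most $K+1$ and is feasible in Step 1 of the algorithm. The objective is strongly concave on the feasible set and has gradient $\mathbf E$ at $\Theta$. Therefore

$$c\|\widehat\Theta-\Theta\|_F^2\le1+\|\mathbf E\|_{\rm op}\|\widehat\Theta-\Theta\|_*\le C\sqrt Kn^{3/2}.$$

The matrix $\widetilde\Theta$ with rows $\widehat V\widehat f_i$ is a best rank-$(K+1)$ approximation of $\widehat\Theta$. Hence $\|\widetilde\Theta-\Theta\|_F\le2\|\widehat\Theta-\Theta\|_F$. Its rows have norm at most $2\Upsilon\sqrt n$.

For every $j\le p$, define

$$\widetilde\psi_{ij}=a_j+b_j^\top(\mathbf B_J^\top\mathbf B_J)^{-1}\mathbf B_J^\top(\widetilde\Theta_i-a_J).$$

This is an affine function of $\widehat f_i$. Replacing $\widetilde\Theta_i$ by $\Theta_i$ gives $\psi_j(f_i)$, so

$$\varepsilon_i:=\max_j|\widetilde\psi_{ij}-\psi_j(f_i)|\le C\sqrt{K/n}\,\|\widetilde\Theta_i-\Theta_i\|.$$

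It follows that $\max_i\varepsilon_i\le C\sqrt K$ and $\|\varepsilon\|_n\le CKn^{-1/4}$.

**Step 2: Approximation error.** The function $\sigma$ is analytic and bounded by $1$ on $|\operatorname{Im}z|\le\pi/2$. By (F4), a polynomial $\sigma_1$ of degree at most $C\sqrt K\log n$ is within $1/n$ of $\sigma$ on an interval $[-C\sqrt K,C\sqrt K]$ containing all $\widetilde\psi_{ij}$. On that interval, $\sigma_0=(\sigma_1+1/n)/(1+2/n)$ takes values in $[0,1]$ and is within $2/n$ of $\sigma$.

Both $\pi_k$ and $\Sigma_k=\operatorname{Cov}\{e(X_k),g(X_{\mathcal M})\mid f\}$ are polynomials of degree at most $Cs$ in the success probabilities of the features in $\mathcal M\cup\{k\}$. Coupling the Bernoulli trials and using $\|g\|\le1$ shows that these polynomials are $Cs$-Lipschitz in the maximum norm on the unit cube.

Substituting $\sigma_0(\widetilde\psi_{ij})$ for the probabilities gives polynomials in $\widehat f_i$ of degree at most $Cs\sqrt K\log n$. This is less than $\lfloor n^{1/(2K+2)}\rfloor$ when $n\ge(es)^{CK}$, so $\mathbf P$ fixes these arrays. Thus

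$$\|(\mathbf I-\mathbf P)\pi_k\|_n+\|(\mathbf I-\mathbf P)\Sigma_k\|_n\le Cs(\|\varepsilon\|_n+1/n)\le Cs^2n^{-1/4}.$$

**Step 3: Stochastic error.** Let $k\notin J$ and $\zeta_{ik}=u_{ik}\otimes\phi(Y_i)-\Sigma_k(f_i)$. Because $J$ avoids $\mathcal M\cup\{k\}$, these variables are conditionally independent over $i$ and centered. They are bounded by $3$.

The variable $Z=\sqrt n\|\mathbf P\zeta_k\|_n$ has $\mathbb EZ^2\le9\operatorname{rank}\mathbf P\le9\sqrt n$. It is a supremum of unit linear functionals of $\zeta_k$, so (F3) applies with $v=36$. The same holds with $u_k$ in place of $\zeta_k$. With probability at least $1-1/p$, for all $k\notin J$,

$$\|\mathbf Pu_k\|_n+\|\mathbf P\zeta_k\|_n\le C\big(n^{-1/4}+\sqrt{n^{-1}\log p}\big).$$

**Step 4: Conclusion.** Since $\widehat u_k-u_k=(\mathbf I-\mathbf P)\pi_k-\mathbf Pu_k$ and $\|\phi\|\le1$,

$$\big|\widehat\Delta_k^{1/2}-\|\Sigma_k\|_n\big|\le\|(\mathbf I-\mathbf P)\pi_k\|_n+\|\mathbf Pu_k\|_n+\|\mathbf P\zeta_k\|_n+\|(\mathbf I-\mathbf P)\Sigma_k\|_n .$$

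If $\Delta_k=0$, then $\|\Sigma_k\|_n=0$ almost surely. For the at most $s$ other indices, unconditionally,

$$\mathbb E\big(\|\Sigma_k\|_n-\Delta_k^{1/2}\big)^2\le\operatorname{Var}(\|\Sigma_k\|_n^2)/\Delta_k\le2/n.$$

All these differences are therefore at most $n^{-1/4}$, except with probability $2sn^{-1/2}$. For $k\in J$ we have $\widehat\Delta_k=\Delta_k=0$. This proves (3.2).

Finally, let $\nu=n^{-1}\log p$ and note that $\Gamma\ge K\log(es)$. Under the stated sample size, the right side of (3.2) is at most $Cs^2\nu^{1/4}<\nu^{1/8}$. Theorem 3.1 gives $\Delta_k^{1/2}\ge2\nu^{1/8}$ on $\mathcal M$ and $\Delta_k=0$ elsewhere. Hence $\widehat{\mathcal M}=\mathcal M$. ∎

### S.5 Proof of Theorem 3.3

Choose $\beta\in(0,1/2)$ so small that $m=\lfloor\beta s\rfloor$ satisfies $\binom smq^m\le q^{\epsilon s/2}$ for all $s$. Let $D=\lceil Kq^{(1-\epsilon)t}\rceil$. Given $f$, the law of $X_S$ is proportional to

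$$\mu_x(f)=\prod_{j\in S}\binom{q-1}{x_j}e^{x_j\psi_j(f)}\ge e^{-Cs}.$$

Let $\bar\mu_x$ be the Taylor polynomial of $\mu_x$ at $0$ of degree $D-1$. For $f\in[-1,1]^K$ and complex $|z|\le e^2/\theta$, we have $|\mu_x(zf)|\le e^{Cs}$. Cauchy's estimate in $z$ gives

$$|\mu_x(f)-\bar\mu_x(f)|\le2e^{Cs}(\theta/e^2)^D.$$

Consider functions $g$ supported on $\{x:\sum_jx_j\equiv0\bmod q\}$, a space of dimension $q^{s-1}$. Impose the polynomial identities

$$\sum_{x:\,x_T=a}g(x)\bar\mu_x\equiv0\qquad(T\subset S,\ |T|=m,\ a\in\mathcal A^T).$$

The number of linear equations is at most

$$q^{\epsilon s/2}\binom{D-1+K}{K}\le(2e)^Kq^{(1-\epsilon/2)s}<q^{s-1},$$

provided $t\ge t_0$. Take a nonzero solution $g_S$, scaled so that $\max|g_S|=1$. Changing one coordinate always leads out of the support, so every effect equals $1$.

For $T\subset S$ with $|T|=m$,

$$|\mathbb E(g_S\mid f,X_T=a)|=\frac{|\sum_{x_T=a}g_S(x)(\mu_x-\bar\mu_x)(f)|}{\sum_{x_T=a}\mu_x(f)}\le e^{Cs}(\theta/e^2)^D\le(\theta/e)^D\le\eta,$$

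because $D\ge Cs$ for $t\ge t_0$. Conditional independence and the tower property extend this to every $T$ with $|T\cap S|\le m$. Taking $t_0\ge1/\beta$ ensures $m\ge1$, and (3.1) then gives $\Delta_k\le4\eta^2$. ∎

### S.6 Proof of Theorem 3.4

**(a)** By (B1), $K\le\log p$, and $s\ge K$ for large $p$. Also

$$\Gamma\le\Lambda^{-\epsilon+o(1)}\log^2(eK)\log p=o(\log p).$$

Apply Theorem 3.2 with $n=\lceil\lambda^{-8}e^{C\Gamma}\log p\rceil=p^{o(1)}$. Since $\Gamma\ge K\log(es)$, we have $n\ge(es)^{CK}$ and $s^2n^{-1/2}\to0$.

**(b)** Take the links of Theorem 3.3 with $\epsilon/4$ in place of $\epsilon$. We have $t\to\infty$, $q^{t/(1+\epsilon)}\ge\Lambda$, and $1-\epsilon/4-1/(1+\epsilon)\ge\epsilon/4$. For large $p$, therefore,

$$\log(1/\eta)\ge q^{\epsilon t/4}\log p\ge t\log p.$$

With $c_1=\beta/7$, this gives $\tau\ge2\eta$. The rest is the standard correlation argument (Blum et al., 1994; Feldman et al., 2017).

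If $|S\cap S'|\le\beta s$, conditioning on $(f,X_{S\cap S'})$ gives $|\mathbb Eg_Sg_{S'}|\le\eta^2$. For fixed $S$ and uniform $S'$, the overlap is larger with probability at most

$$(s^2/p)^{\lfloor\beta s\rfloor+1}\le\rho:=p^{-\beta s/2}.$$

Let $\mathbb E_S$ refer to the link $g_S$, and $\mathbb E_0$ to the model in which $Y$ is an independent fair sign. For a query $\chi$, put $\chi_1=\{\chi(f,X,1)-\chi(f,X,-1)\}/2$. Then $|\chi_1|\le1$ and $\mathbb E_S\chi-\mathbb E_0\chi=\mathbb E\chi_1g_S$.

Suppose this difference exceeds $\tau$ for a fraction $\alpha>0$ of the sets $S$, and let $\bar g$ be the average of their links. By the Cauchy–Schwarz inequality,

$$\tau^2\le\mathbb E\bar g^2\le\eta^2+\rho/\alpha.$$

Thus $\alpha\le4\rho/(3\tau^2)$. The same holds with the sign reversed. So $\mathbb E_0\chi$ is a valid answer for all but a fraction $3\rho/\tau^2$ of the sets.

Answer $\mathbb E_0\chi$ whenever it is valid, and answer truthfully otherwise. Fix the procedure's internal randomness. Its run coincides with the run in which every answer is $\mathbb E_0\chi$, except with probability at most $3p^{3c_1s}\rho=o(1)$ over $\mathcal M$. The list from that run does not depend on $\mathcal M$, so it meets $\mathcal M$ with probability at most $sd_p/p$. ∎

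### S.7 Proof of Proposition 3.1

Draw disjoint blocks $I_1,\dots,I_{p'}$ of size $s_0$ uniformly at random. Compute $g_l=g_{I_l}$ from Theorem 3.3 with $\epsilon=1/4$. Then $\eta\le p^{-\sqrt\Lambda}$, and each linear system has size $q^{O(s_0)}=p^{o(1)}$.

Consider the following reference model. Draw $(f,X)$ from (2.1), then independent signs $z_l$ with means $g_l(X_{I_l})$, and then $y$ from the parity model given $z$. Its link is $\frac12\prod_{l\in L}g_l$. The active set is $\bigcup_{l\in L}I_l$, and all effects equal $1/2$.

Given $f$, the $z_l$ are independent with means at most $\eta$ in absolute value. Hence $(f,z,y)$ is within total variation $p\eta$ of a parity sample paired with an independent $f$.

Given $(f,z,y)$, the blocks of $X$ are independent, with laws proportional to $\mathbb P(X_{I_l}=x\mid f)\{1+z_lg_l(x)\}$. The remaining coordinates follow (2.1). This conditional law does not involve $L$ and can be sampled in $p^{1+o(1)}$ operations. Apply it to each parity sample with a fresh $f$. The total variation error is at most $np\eta=o(1)$. ∎
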